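\documentclass[11pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\RD}{\mathrm{RD}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{\bf\Large The Computational Threshold of Sparse Signal Recovery:
Restricted Isometry and Relaxation Degree\footnotetext{2020
{\it Mathematics Subject Classification}. Primary 94A12; Secondary 68Q17, 90C26.
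\endgraf {\it Key words and phrases.} sparse signal recovery, restricted
isometry property, relaxation degree, NP-hardness, lossless expander.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{13cm}
{\small\textbf{Abstract}\quad
This article asks how weak the restricted isometry property (RIP) can be if
$s$-sparse signals are to be recovered in polynomial time. Suppose that
$\delta_{ts}\le 1-t^{-\theta}$. Basis Pursuit succeeds when $\theta\le1$.
The range reached by a concave penalty is governed by its relaxation degree,
and the penalty $P_{a,p}$ reaches every $\theta<\frac2p-1$ for large $t$.
We prove that, for every $\theta>1$, no polynomial-time algorithm of any kind
succeeds unless $\mathrm{NP}=\mathrm{RP}$, even for binary signals and
noiseless measurements. Thus, the exponent in the RIP bound of Cai and Zhang
is optimal among all efficient methods. Three further results follow.
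(i) If the relaxation degree of a penalty, taken at its worst scale, is below
that of $\ell_1$ in a single dimension, then no efficient algorithm matches
its RIP guarantee unless $\mathrm{NP}=\mathrm{RP}$.
(ii) For $\theta>1$, all explicit sequences of matrices with this RIP have
efficient decoders if and only if $\mathrm P=\mathrm{UP}$.
(iii) The condition-number barrier in sparse least squares, known under the
Small-Set Expansion Hypothesis, holds under $\mathrm P\ne\mathrm{NP}$.}
\end{minipage}
\end{center}

\tableofcontents

\section{Introduction}

In compressed sensing one observes $y=Ax$, where $A\in\R^{M\times N}$ is known
and $x\in\R^N$ is \emph{$s$-sparse}, that is, has at most $s$ nonzero entries.
The standard measure of the quality of $A$ is the \emph{restricted isometry
constant} $\delta_r$ of Cand\`es and Tao \cite{CT05}, the least $\delta$ such that
$$
(1-\delta)\|z\|_2^2\le\|Az\|_2^2\le(1+\delta)\|z\|_2^2
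\quad\text{for all $r$-sparse } z.
$$
If $\delta_{2s}<1$, then $y$ determines $x$. To find $x$, one usually solves
\begin{equation}\label{eq-P}
\min_{z\in\R^N}P(z)\quad\text{subject to}\ \ Az=y
\end{equation}
for some penalty $P$. The choice $P=\|\cdot\|_1$, called Basis Pursuit, is a
linear program. Cai and Zhang \cite{CZ14} proved that it recovers every
$s$-sparse signal if, for some $t\ge\frac43$,
\begin{equation}\label{eq-CZ}
\delta_{ts}<\sqrt{1-1/t},
\end{equation}
and that this bound is sharp for Basis Pursuit. It requires $1-\delta_{ts}$
to be at least of order $t^{-1}$.

Nonconvex penalties need much less. For $\ell_p$ with $p\in(0,1)$, the order
$t^{1-2/p}$ suffices \cite{C07,FL09}; see \cite{ZL19} for the sharp bound when
$t=2$. Li, Chen, Ge, and Yang \cite{LCGY26} recently studied the penalty
$$
P_{a,p}(x):=\sum_{i=1}^N\frac{(a+1)|x_i|^p}{a+|x_i|^p},
\qquad a\in(0,\infty),\ p\in(0,1],
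$$
and introduced the \emph{relaxation degree} to measure how near a penalty is to
$\ell_0$. In their experiments the success rate rises and then falls as this
degree decreases, and they attribute the fall to the growing difficulty of
\eqref{eq-P}. This suggests a question that does not depend on any particular
solver. \emph{How much of the recovery power promised by a small relaxation
degree can be realized in polynomial time?}

The classical hardness results do not answer it. Sparse approximation and
concave minimization are hard to solve or to approximate
\cite{AK98,CGWWYY17,FKT15,GJY11,N95}, as are the related problems for
subspaces, codes, and lattices \cite{BGLR25,SVP26}, but these statements do not
concern matrices with the RIP. The hardness of computing $\delta_r$ \cite{TP14}
says nothing about decoding once the RIP is known. The lower bound of Zhang,
Wainwright, and Jordan \cite{ZWJ14} concerns noisy regression. The closest
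result is due to Lin, Mirrokni, and Woodruff \cite{LMW26}. Assuming a randomized
form of the Small-Set Expansion Hypothesis, they proved a conjecture of Axiotis
and Sviridenko \cite{AS21}: an efficient algorithm for sparse least squares
must enlarge the support by a factor nearly linear in the condition number.
Their matrices have full column rank, so noiseless recovery is trivial for them.

We show that the answer, at the level of the exponent of $t$, is that none of
the gain can be realized. There are three contributions.
\begin{enumerate}
\item[(i)] Exact recovery under $\delta_{ts}\le1-t^{-\theta}$ is NP-hard,
under randomized reductions, for every $\theta>1$ (Theorem \ref{thm-main}).
By \eqref{eq-CZ}, the exponent $1$ is sharp. This yields a dichotomy for all
separable concave penalties in terms of the relaxation degree (Corollary \ref{cor}).
\item[(ii)] Hardness persists for one explicit sequence of matrices whose RIP
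is proved unconditionally, unless $\mathrm P=\mathrm{UP}$ (Theorem \ref{thm-explicit}).
\item[(iii)] The Small-Set Expansion Hypothesis can be removed from the
condition-number barrier (Theorem \ref{thm-ls}).
\end{enumerate}

Several ideas are borrowed. Lemma \ref{lem-jet} is a vector-valued version of
the lossless expanders of Kalev and Ta-Shma \cite{KT22}, proved by their method.
The passage from expansion to $\ell_1$ estimates is that of Berinde et al.\
\cite{BGIKS08}. The square-root recursion follows the pattern of
\cite{BS08,DR06}, and the use of nearly injective projections to prevent
cancellation is in the spirit of smooth label cover \cite{K02}. Splitting a
table according to the satisfying assignments of a clause is a familiar device
in lattice reductions \cite{ABSS97}; as we recall, it also occurs in OpenAI's
2026 polynomial-factor hardness proof for the closest vector problem. Our main
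new tool is an $\ell_1$-stable gluing lemma for signed sparse tables (Lemma
\ref{lem-glue}). It gives matrices that are stable on vectors with $N^{1-\varepsilon}$
nonzero entries, and this is what produces the sharp exponent. The PCP theorem
is not used. We have not compared our construction with that of \cite{SVP26}.

Section \ref{s2} states the results and reduces them to Proposition
\ref{prop-main}. That proposition is proved in Section \ref{s3}, and Section
\ref{s4} records what remains open.

We use the following conventions. We write $[n]:=\{1,\ldots,n\}$, and $\E$
denotes the average over the indicated finite index set. The letter $C$ denotes
an absolute constant and $C_m$ a constant depending only on $m$; both may change
from line to line. Inputs of algorithms are rational. The class UP consists of
the languages having a polynomial-time verifier that accepts at most one witness
for each input. A \emph{table} on a finite set $X$ is a vector $\mu\in\R^X$.
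For tables, $\|\mu\|$ is always the $\ell_1$ norm, and
$|\mu|(E):=\sum_{w\in E}|\mu(w)|$. For $f:X\to Y$, the \emph{push-forward} is
$f_*\mu(u):=\sum_{f(w)=u}\mu(w)$. It increases neither the norm nor the number
of nonzero entries.

\section{Recovery Thresholds}\label{s2}

Subsection \ref{s2.1} relates the relaxation degree to the RIP. Subsection
\ref{s2.2} contains the main results, and Subsection \ref{s2.3} their proofs.

\subsection{Relaxation Degree and RIP}\label{s2.1}

As in \cite{LCGY26}, a \emph{penalty} is a function $P(x)=\sum_i\rho(|x_i|)$
with $\rho$ continuous, concave, and strictly increasing on $[0,\infty)$,
$\rho(0)=0$, and $\rho(1)=1$. Its relaxation degree in dimension $d$ is
$\RD_P(d)=\sqrt d\,\rho^{-1}(1/d)$. Since signals may have any amplitude,
we take the worst of the rescaled functions $\rho(c\,\cdot)/\rho(c)$.

\begin{definition}
For $d\in[1,\infty)$, let
$$
\RD^*_P(d):=\sup_{c>0}\frac{\sqrt d}{c}\,\rho^{-1}\left(\frac{\rho(c)}d\right).
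$$
\end{definition}

Concavity gives $\RD_P^*(d)\le d^{-1/2}$, with equality for $\ell_1$. Rescaling
$P_{a,p}$ replaces $a$ by $a/c^p$, and
$\RD_{P_{a,p}}(d)=\sqrt d\,[a/((a+1)d-1)]^{1/p}$. Hence
$\RD^*_{P_{a,p}}(d)=d^{1/2-1/p}$ for every $a$.

The next proposition is the standard block argument, used for $\ell_p$ in
\cite{C07,FL09}, written for a general penalty.

\begin{proposition}\label{prop-RD}
Let $P$ be a penalty and let $s\ge1$ and $t\ge2$ be integers.
\begin{enumerate}
\item[\rm(i)] Every $s$-sparse $x$ is the unique minimizer of \eqref{eq-P} with
$y=Ax$, provided that
\begin{equation}\label{eq-RD}
\left[\RD_P^*(t-1)\right]^2<\frac{1-\delta_{ts}}{1+\delta_{ts}}.
\end{equation}
\item[\rm(ii)] If $0<R<\RD_P^*(2t)$, then this conclusion fails for some matrix
with $1-\delta_{ts}\ge R^2/4$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $h\ne0$ satisfy $Ah=0$, and let $S$ index its $s$ largest entries.
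Since $\rho$ is subadditive, it suffices to show $P(h_S)<P(h_{S^c})$. Suppose
not. With $c:=\|h_S\|_2/\sqrt s$, Jensen's inequality gives
$P(h_{S^c})\le s\rho(c)$. Cut $S^c$, in decreasing order of magnitude, into blocks
$S_1,S_2,\ldots$ of size $(t-1)s$, the last possibly smaller. Let
$b:=\rho^{-1}(\rho(c)/(t-1))$ and $\lambda_j:=P(h_{S_j})/(s\rho(c))$, so that
$\sum_j\lambda_j\le1$. For $i\in S_{j+1}$, we have
$\rho(|h_i|)\le\lambda_j\rho(b)\le\rho(\lambda_jb)$. Therefore
$$
\sum_{j\ge2}\|h_{S_j}\|_2\le\sqrt{(t-1)s}\,b\le\RD_P^*(t-1)\|h_S\|_2.
$$
Applying the RIP to $Ah_{S\cup S_1}=-\sum_{j\ge2}Ah_{S_j}$ contradicts \eqref{eq-RD}.

(ii) Choose $c$ such that $b:=\rho^{-1}(\rho(c)/(2t))$ satisfies
$R\le\sqrt{2t}\,b/c\le1$. Let $h$ have $s$ entries $c$, indexed by $S$, and
$2ts$ entries $b$. Let $A$ be the orthogonal projection onto $h^\perp$. Then
$h_S$ and $-h_{S^c}$ have the same measurements and the same penalty. Any $ts$
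coordinates miss at least $ts$ entries $b$, so
$1-\delta_{ts}\ge tsb^2/\|h\|_2^2\ge R^2/4$.
\end{proof}

\subsection{Limits of Polynomial-Time Recovery}\label{s2.2}

\begin{definition}
Let $\theta>0$. A triple $(A,s,t)$, with $A\in\mathbb Q^{M\times N}$ and integers
$s\ge1$ and $2\le t\le N/s$, is \emph{$\theta$-admissible} if
$$
\delta_{ts}\le1-t^{-\theta}.
$$
A \emph{$\theta$-decoder} is an algorithm which, given a $\theta$-admissible
triple and $y=Ax$ with $x\in\mathbb Q^N$ being $s$-sparse, returns $x$.
A randomized decoder must do so with probability at least $\frac23$.
\end{definition}

By \eqref{eq-CZ}, Basis Pursuit is a polynomial-time $\theta$-decoder for every
$\theta\le1$. Our main result is the converse.

\begin{theorem}\label{thm-main}
Let $\theta>1$. Unless $\mathrm{NP}=\mathrm{RP}$, there is no randomized
polynomial-time $\theta$-decoder. Moreover, let $\sigma_1,\sigma_2,\varepsilon$
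be positive rationals with $\sigma_1+\sigma_2<1$. The conclusion remains true if
the decoder is only required to succeed when $t$ exceeds a given constant and
$$
x\in\{0,1\}^N,\quad N^{\sigma_1}\le s\le2N^{\sigma_1},\quad
\tfrac12N^{\sigma_2}\le t\le N^{\sigma_2},\quad M\le(ts)^{1+\varepsilon}.
$$
\end{theorem}

\begin{corollary}\label{cor}
Let $P$ be a penalty.
\begin{enumerate}
\item[\rm(i)] If $\RD_P^*(d)=d^{-1/2}$ for all $d$, then Basis Pursuit recovers
all $s$-sparse signals under \eqref{eq-RD}.
\item[\rm(ii)] Otherwise, no randomized polynomial-time algorithm recovers all
$s$-sparse signals from all triples $(A,s,t)$ satisfying \eqref{eq-RD}, unless
$\mathrm{NP}=\mathrm{RP}$.
\end{enumerate}
The second case includes $P_{a,p}$ for every $a\in(0,\infty)$ and $p\in(0,1)$.
\end{corollary}

In applications the sensing matrix is fixed in advance. We call a sequence
$\{(A_n,s_n,t_n)\}_{n\ge1}$ \emph{explicit} if its $n$-th term can be computed
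in time polynomial in $n$. A decoder for the sequence receives $n$ in unary and
$y=A_nx$, with $x$ rational and $s_n$-sparse, and returns $x$.

\begin{theorem}\label{thm-explicit}
Let $\theta>1$. Every explicit sequence of $\theta$-admissible triples has a
deterministic polynomial-time decoder if and only if $\mathrm P=\mathrm{UP}$.
Moreover, there is one such sequence for which a polynomial-time decoder would
give a polynomial-time algorithm for factoring integers.
\end{theorem}

\begin{theorem}\label{thm-ls}
Let $\gamma\in(0,1)$ and $C_0>0$. Unless $\mathrm P=\mathrm{NP}$, no algorithm
performs the following task in time polynomial in the input length and
$1/\varepsilon$. Given a matrix $K$ of full column rank, a vector $b$, an integer
$s$, and $\varepsilon>0$, find $x$ such that
$$
\|Kx-b\|_2^2\le\min_{\|z\|_0\le s}\|Kz-b\|_2^2+\varepsilon
\quad\text{and}\quad\|x\|_0\le C_0\,s\,\kappa^{1-\gamma},
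$$
where $\kappa$ is the condition number of $K^TK$. The same holds for randomized
algorithms unless $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

\begin{remark}
\begin{enumerate}
\item[\rm(i)] The sharpness in \cite{CZ14} is a statement about Basis Pursuit.
Theorem \ref{thm-main} applies to every polynomial-time method, including
reweighted, greedy, and semidefinite ones. On the same instances, by Proposition
\ref{prop-RD}, the signal is the unique global minimizer of $P_{a,p}$ whenever
$\theta<\frac2p-1$ and $t$ is large.
\item[\rm(ii)] Every restricted condition number of $K^TK$ is at most $\kappa$.
Hence Theorem \ref{thm-ls} also holds with a restricted condition number of any
order in place of $\kappa$, as in \cite{AS21,LMW26}.
\item[\rm(iii)] In the hard instances $t$ tends to infinity, although it may be
an arbitrarily small power of $N$. We prove no hardness for a fixed $t$.
\end{enumerate}
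\end{remark}

\subsection{Proofs of Theorems \ref{thm-main}, \ref{thm-explicit},
and \ref{thm-ls}}\label{s2.3}

We first write a formula as a linear system with a few unknown tables, each
exponentially long. We then shorten the tables without losing stability on sparse
vectors. Fix a prime $q$ and a positive integer $L$, and let $\F$ be the field
with $q$ elements. The tables are indexed by $\F$-vector spaces, but their entries
are real.

\begin{definition}
A \emph{system} $\cS$ consists of finitely many \emph{nodes} $v$, each with a
space $V_v=\F^{n_v}$, and finitely many \emph{checks}. An \emph{assignment}
$x=(x_v)_v$ gives a table on $V_v$ to each node. A check is an expression
$$
e(x)=\sum_j\pm(\phi_j)_*x_{v_j}
$$
with at most eight terms, where the $\phi_j:V_{v_j}\to\F^{n_e}$ are affine maps.
The \emph{width} of $\cS$ is the largest of the numbers $n_v$ and $n_e$, and its
\emph{size} is the number of nodes and checks. Let $\res(x):=\max_e\|e(x)\|$.
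For $\Lambda\ge1$, the system is \emph{$\Lambda$-stable} if
$$
\max_v\|x_v\|\le\Lambda\res(x)
$$
whenever every $x_v$ is $L/\Lambda$-sparse.
\end{definition}

A system is stored by listing its affine maps. Stability is preserved when
$\Lambda$ increases.

\begin{definition}
A \emph{refinement} of $\cS$ is a system $\cS'$ together with the following data.
Each node $v'$ of $\cS'$ has a parent $v$ in $\cS$ and a linear map
$g_{v'}:V_v\to V_{v'}$, and each node of $\cS$ is a parent. For an assignment $x$
of $\cS$, let $x^\sharp:=((g_{v'})_*x_v)_{v'}$. Each check $e'$ of $\cS'$ satisfies
either $e'(x^\sharp)=0$ for all $x$, or $e'(x^\sharp)=h_*e(x)$ for all $x$, with
a specified check $e$ of $\cS$ and a specified linear map $h$.
\end{definition}

A refinement of a refinement is again a refinement. All three theorems rest on
the following proposition.

\begin{proposition}\label{prop-main}
For each integer $m\ge50$, there are integers $k\ge2$ and $n_0$ with the following
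property. Let $n\ge n_0$, $s:=n^{k-1}$, $L:=s^m$, and let
$q\in[n^{m+4},2n^{m+4}]$ be prime. Given a system $\cS$ of width and size at most
$n$, one can compute, in time polynomial in $n$, a refinement $\cS'$ such that
\begin{enumerate}
\item[\rm(i)] $\cS'$ has size at most $s$, and its width $w$ satisfies $q^w\le s^{m+12}$;
\item[\rm(ii)] if $\cS$ is $n$-stable, then $\cS'$ is $s$-stable.
\end{enumerate}
\end{proposition}

Let $\varphi(u,w)$ be a formula in conjunctive normal form with at most three
literals in each clause. Its variables are divided into \emph{inputs} $u$ and
\emph{witnesses} $w$; there may be no inputs. We call $\varphi$
\emph{unambiguous} if, for each $u$, at most one $w$ satisfies it.

\begin{lemma}\label{lem-encode}
Fix $m\ge50$. From $\varphi$ one can compute in polynomial time an integer $s$,
larger than any prescribed constant, and a rational orthogonal projection $A$
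of $\R^N$, $N=s^{m+13}$, with the following properties.
\begin{enumerate}
\item[\rm(i)] Each satisfying assignment $(u,w)$ corresponds to a nonzero
$s$-sparse $x\in\{0,1\}^N$. In polynomial time, one can compute $w$ from $x$,
and one can compute $Ax$ from $u$ alone.
\item[\rm(ii)] If $\varphi$ is unambiguous, then
\begin{equation}\label{eq-lower}
\|Az\|_2^2\ge s^{-m-20}\|z\|_1^2\quad\text{for every $s^{m-1}$-sparse }z.
\end{equation}
\end{enumerate}
One can also compute a second such projection $A'$. If $\varphi$ is satisfiable,
its kernel contains a nonzero $s$-sparse vector of $\{0,1\}^N$. Otherwise,
$A'$ satisfies \eqref{eq-lower}.
\end{lemma}

\begin{proof}
After adding clauses $z\vee\neg z$, every variable occurs in a clause. Let there
be $r$ variables and $c$ clauses. Take $n\ge\max\{n_0,64,r+10c\}$, and take
$s,L,q$ as in Proposition \ref{prop-main}.

The system $\cS$ has a root node with space $\F^r$, whose table we call $\nu$.
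For each clause $\Gamma$, and each of the at most seven Boolean assignments $b$
to its variables that satisfy it, there is a node $(\Gamma,b)$. Its space consists
of the coordinates not in $\Gamma$, and the injection $\iota_{\Gamma,b}$ into
$\F^r$ fills in the values $b$. The checks are
$$
\nu-\sum_b(\iota_{\Gamma,b})_*x_{\Gamma,b}\quad\text{for each }\Gamma,
\qquad\text{and}\qquad\pi_*\nu,
$$
where $\pi$ is the projection onto the input coordinates.

Let $\xi:=\res(x)$. Write $\nu=\nu'+\nu''$, where $\nu'$ is the restriction of
$\nu$ to the satisfying Boolean assignments. The clause checks give
$\|\nu''\|\le c\xi$. If $\varphi$ is unambiguous, then $\pi$ is injective on
$\supp\nu'$, and so $\|\nu'\|=\|\pi_*\nu'\|\le(c+1)\xi$. For fixed $\Gamma$, the
maps $\iota_{\Gamma,b}$ have disjoint ranges, and so
$\|x_{\Gamma,b}\|\le\|\nu\|+\xi$. Hence $\cS$ is $n$-stable.

Let $\cS'$ be given by Proposition \ref{prop-main}, and let $B$ be the integer
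matrix that sends an assignment of $\cS'$ to the values of all its checks.
It has at most $s^{m+13}$ rows and columns. Take its direct sum with an identity
matrix, so that it has exactly $N$ columns. Let $A:=B^+B$, where $B^+$ is the
pseudoinverse. Then $B=BA$ and $\|Bz\|_1\le8s\|z\|_1$ for all $z$. If $\cS'$ is
$s$-stable and $z$ is $s^{m-1}$-sparse, then
$$
\|z\|_1\le s^2\|Bz\|_1\le8s^3\|Az\|_1\le8s^3\sqrt N\|Az\|_2.
$$
Since $s\ge64$, this proves (ii).

Given a satisfying $(u,w)$, let $\nu$ be the unit mass at $(u,w)$. Let
$x_{\Gamma,b}$ be the corresponding unit mass if $b$ agrees with $(u,w)$, and zero
otherwise. Each table of $x^\sharp$ is a unit mass or zero, according to its parent.
Thus $x^\sharp$, extended by zeros, is nonzero, binary, and $s$-sparse. Its nonzero
tables show which $b$ occurs for each clause, and hence reveal $w$. All checks of
$\cS$ vanish except the last, whose value is the unit mass at $u$. By the definition
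of a refinement, $Bx^\sharp$, and hence $Ax^\sharp=B^+Bx^\sharp$, can be computed
from $u$. This proves (i).

To obtain $A'$, omit the check $\pi_*\nu$. A satisfying assignment then gives a
vector in the kernel. If there is none, then $\nu'=0$ and the system is still
$n$-stable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
We use the theorem of Valiant and Vazirani \cite{VV86}. It gives a randomized
polynomial-time map on formulas which preserves unsatisfiability, and which sends
a satisfiable formula to a uniquely satisfiable one with inverse polynomial
probability. The standard conversion to clauses of at most three literals
preserves the number of solutions. Since a proposed solution can be verified,
it suffices to find, with probability bounded below, the solution of a uniquely
satisfiable formula $\varphi$.

Regard $\varphi$ as having no inputs. Lemma \ref{lem-encode} gives $A_0,s_0,N_0$,
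and the measurement $A_0x_0$ of an $s_0$-sparse binary vector $x_0$ which reveals
the solution. Put $\lambda^2:=s_0^{-m-20}$ and choose $m$ with
\begin{equation}\label{eq-m}
(m-2)\theta>m+20.
\end{equation}
By \eqref{eq-lower} and $\|A_0z\|_2\le\|z\|_2\le\|z\|_1$, the triple
$(A_0,s_0,s_0^{m-2})$ is $\theta$-admissible. This proves the first assertion.

For the second, let
$$
t:=\lfloor s_0^{m-2}/2\rfloor,\quad N:=\lceil t^{1/\sigma_2}\rceil,\quad
D:=\lceil N^{\sigma_1}/s_0\rceil,\quad s:=s_0D.
$$
Note that $N_0D\le3ts\,s_0^{14}$ and $s_0\le(3t)^{1/(m-2)}$. Hence, if $m$ and then
$s_0$ are large, $s$ and $t$ lie in the stated ranges and
$N_0D\le\frac12\min\{N,(ts)^{1+\varepsilon}\}$.

Let $A_1$ be the orthogonal projection of $(\R^{N_0})^D$ with kernel
$\{(h,\ldots,h):A_0h=0\}$. It maps $(x_0,\ldots,x_0)$ to
$(A_0x_0,\ldots,A_0x_0)$. Let $z=(z_1,\ldots,z_D)$ be $ts$-sparse and write
$A_1z=(z_j-h)_j$ with $A_0h=0$. At least $D/2$ of the $z_j$ are $s_0^{m-1}$-sparse.
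For these $j$,
$$
\lambda\|z_j\|_2\le\|A_0(z_j-h)\|_2\le\|z_j-h\|_2,
\quad\text{and so}\quad\|h\|_2\le\frac2\lambda\|z_j-h\|_2.
$$
Therefore $\|z\|_2\le\|A_1z\|_2+\sqrt D\|h\|_2\le4\lambda^{-1}\|A_1z\|_2$.

Let $A_2$ have $N-N_0D$ columns and $M_2$ rows, with independent uniform entries
$\pm M_2^{-1/2}$. By \cite{BDDW08}, for a perfect square $M_2\le Cts\log N$, it
satisfies $\delta_{ts}\le\frac12$ with probability at least $\frac12$. In that event,
$A:=A_1\oplus A_2$ satisfies $1-\delta_{ts}\ge\lambda^2/16\ge t^{-\theta}$, by
\eqref{eq-m} and because $s_0$ is large. It has at most $(ts)^{1+\varepsilon}$ rows.
The measurement of the $s$-sparse vector $(x_0,\ldots,x_0,0)$ is known, so the
decoder finds $x_0$. This finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In case (i), \eqref{eq-RD} is the same condition as for $\ell_1$, and Proposition
\ref{prop-RD} applies. For (ii), let $\phi(d):=\sqrt d\,\RD_P^*(d)\le1$. Applying
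the definition first at $c$ and then at $\rho^{-1}(\rho(c)/d)$ gives
$\phi(dd')\le\phi(d)\phi(d')$. Since $\phi(d_0)<1$ for some $d_0$, it follows that
$\phi(d)=O(d^{-\gamma})$ for some $\gamma>0$. Thus every $(1+\gamma)$-admissible
triple with large $t$ satisfies \eqref{eq-RD}, and Theorem \ref{thm-main} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-explicit}]
Suppose that $\mathrm P=\mathrm{UP}$. Consider the triples $(1^n,y,j)$ for which
$A_nx=y$ has an $s_n$-sparse solution with $x_j\ne0$. This language is in UP:
the support of $x$ is unique because $\delta_{2s_n}<1$, and it is verified by solving
a linear system. So the support, and then $x$, can be found in polynomial time.

Conversely, take a language in UP. Encoding the gates of its verifier by clauses
gives unambiguous formulas $\varphi_n(u,w)$, computable in time polynomial in $n$,
such that $u\in\{0,1\}^n$ is in the language exactly when $\varphi_n(u,\cdot)$ is
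satisfiable. Lemma \ref{lem-encode}, with \eqref{eq-m} and $t_n:=s_n^{m-2}$, gives an
explicit $\theta$-admissible sequence which does not depend on $u$. Given $u$,
compute the measurement as in part (i) of that lemma, run the decoder for its allotted
time, read off $w$, and test $\varphi_n(u,w)$. This decides the language.

Finally, the pairs $(u_1,u_2)$ of integers such that $u_1$ has a prime factor at most
$u_2$ form a language in UP. The witness is the ordered prime factorization, which can
be verified by \cite{AKS04}. Deciding this language permits factoring by binary search.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-ls}]
Choose an even $m\ge50$ with $1+(m+20)(1-\gamma)<m-1$. Given $\varphi$, let $A'$
be as in Lemma \ref{lem-encode}, and put $\lambda:=s^{-(m+20)/2}$. Define $K$ and $b$,
by stacking rows, so that
$$
f(x):=\|Kx-b\|_2^2=\|A'x\|_2^2+\lambda^2\Big(\sum_ix_i-1\Big)^2
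+\frac{\lambda^2}9\|x\|_2^2,
$$
and let $\varepsilon:=\lambda^2/9$. Since $\lambda^2N\le1$, the spectrum of $K^TK$ lies
in $[\lambda^2/9,3]$. Hence $\kappa\le27s^{m+20}$ and, for large $s$, the output $x$ is
$s^{m-1}$-sparse. If $\varphi$ is satisfiable, normalize the binary kernel vector to have
sum one. It has $f\le\lambda^2/9$, so $f(x)\le2\lambda^2/9$. Otherwise, by
\eqref{eq-lower}, every $s^{m-1}$-sparse $x$ satisfies
$$
f(x)\ge\lambda^2\Big[\Big(\sum_ix_i\Big)^2+\Big(\sum_ix_i-1\Big)^2\Big]\ge\frac{\lambda^2}2.
$$
Testing the sparsity and the value of the output therefore decides satisfiability.
The test never accepts an unsatisfiable formula, which gives the randomized statement.
\end{proof}

\section{Construction of Sensing Matrices}\label{s3}

We now prove Proposition \ref{prop-main}. Subsection \ref{s3.1} supplies short linear
hashes that are almost injective on sparse tables. Subsection \ref{s3.2} shows that
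consistent hashed tables come from a single table. Subsection \ref{s3.3} uses this to
replace one long table by several shorter ones, and Subsection \ref{s3.4} iterates
the replacement.

\subsection{Lossless Families}\label{s3.1}

\begin{definition}
A finite family of maps $f_\tau:X\to Y$ is \emph{$\eta$-lossless} if
$\E_\tau|f_\tau(S)|\ge(1-\eta)|S|$ for every $S\subset X$ with $|S|\le L$.
\end{definition}

If $(f_\tau)$ is $\eta$-lossless, then so is $(f_\tau\times\mathrm{id})$ on $X\times Z$,
as one sees by splitting $S$ according to its coordinate in $Z$. Composing two
$\eta$-lossless families with independent indices gives a $2\eta$-lossless family.

\begin{lemma}\label{lem-l1}
Let $(f_\tau)$ be $\eta$-lossless and let $\mu$ be an $L$-sparse table on $X$.
There are sets $X_\tau\subset X$, with $f_\tau$ injective on $X_\tau$, such that
$\E_\tau|\mu|(X\setminus X_\tau)\le\eta\|\mu\|$. Moreover, for any sets $E_\tau\subset Y$,
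\begin{equation}\label{eq-sets}
\E_\tau|\mu|(f_\tau^{-1}E_\tau)\le\E_\tau|(f_\tau)_*\mu|(E_\tau)+2\eta\|\mu\|.
\end{equation}
In particular, if $\eta\le\frac14$, then
\begin{equation}\label{eq-lift}
\|\mu\|\le2\,\E_\tau\|(f_\tau)_*\mu\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $X_\tau$ contain one point of largest $|\mu|$ from each nonempty fiber of $f_\tau$. Then
$$
\E_\tau|\mu|(X_\tau)=\int_0^\infty\E_\tau\big|f_\tau(\{|\mu|>\lambda\})\big|\,d\lambda
\ge(1-\eta)\|\mu\|.
$$
The restriction $\mu'$ of $\mu$ to $X_\tau$ satisfies
$|\mu'|(f_\tau^{-1}E_\tau)=|(f_\tau)_*\mu'|(E_\tau)$. Replacing $\mu'$ by $\mu$ changes
each side by at most $\|\mu-\mu'\|$. This gives \eqref{eq-sets}, and the choice
$E_\tau=Y$ gives \eqref{eq-lift}.
\end{proof}

For a finite-dimensional $\F$-space $U$, we identify $U^d$ with the space $U[z]_{<d}$
of polynomials of degree less than $d$. For $\tau\in\F$, let
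$H_\tau f:=f\bmod(z-\tau)^k\in U[z]_{<k}$.

\begin{lemma}\label{lem-jet}
Let $k\ge2$, $\eta\in(0,1)$, and $T\subset\F$ with $|T|\ge4\eta^{-1}d^3L^{1/(k-1)}$.
Then $(H_\tau)_{\tau\in T}$ is $\eta$-lossless on $U[z]_{<d}$.
\end{lemma}

\begin{proof}
We may assume that $k<d$, since otherwise the maps are injective, and that $U$ is an
extension field of $\F$. Let $h:=k\lceil(Ldk)^{1/(k-1)}\rceil\le4d^2L^{1/(k-1)}$. Then
$hd\le\eta|T|<q$ and $\binom{h+k}k>(h/k)^k\ge Lhd$.

Let $0<|S|\le L$. For $Q\in U[Y_0,\ldots,Y_{k-1}]$ of degree at most $h$, the identities
\begin{equation}\label{eq-ode}
Q\big(f,f',\ldots,f^{(k-1)}\big)=0,\qquad f\in S,
\end{equation}
impose at most $Lhd$ linear conditions. So there is a nonzero solution $Q$, and we take
one of least degree. It is not constant. Let $Y_j$ be the last variable on which it
depends. Since $h<q$, we have $\partial_jQ\ne0$. By minimality, there is $f\in S$ for
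which $R:=(\partial_jQ)(f,f',\ldots)$ is a nonzero polynomial. It has at most $hd$ roots.

Suppose that $R(\tau)\ne0$ and $H_\tau g=H_\tau f$ for some $g\in S\setminus\{f\}$.
Then $g-f$ vanishes at $\tau$ to an exact order $r$ with $k\le r<d<q$. Subtracting the
identities \eqref{eq-ode} for $g$ and $f$ gives
$$
\sum_{i=0}^jR_i\,(g-f)^{(i)}=0
$$
with polynomials $R_i$. Here $R_j(\tau)=R(\tau)$, because the derivatives of $f$ and $g$
of order less than $k$ agree at $\tau$. The last term has exact order $r-j$ at $\tau$,
and all the others have larger order. This is a contradiction.

Thus $\E_\tau|H_\tau(S)|\ge\E_\tau|H_\tau(S\setminus\{f\})|+1-\eta$, and induction on $|S|$
finishes the proof.
\end{proof}

\subsection{Gluing of Sparse Tables}\label{s3.2}

Let $d\ge1$, and let $X=X_0\times\cdots\times X_d$ and $Y=Y_0\times\cdots\times Y_d$ be
products of nonempty finite sets, with coordinate projections $\pi_i$. Consider finite
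families of maps
$$
G_\omega=G_\omega^0\times\cdots\times G_\omega^d:X\to Y,\qquad
F_\tau:X\to X_0,\qquad F'_\tau:Y\to Y_0
$$
such that
\begin{enumerate}
\item[(a)] $G_\omega^0F_\tau=F'_\tau G_\omega$;
\item[(b)] $F_\tau$ and $F'_\tau$ are bijective in coordinate $0$ when the other
coordinates are fixed;
\item[(c)] $(G_\omega)$ and $(F'_\tau)$ are $\eta$-lossless, with $\eta:=1/(100d)$.
\end{enumerate}
For $i\in[d]$, let $G_{\omega,i}:=G_\omega^0\times G_\omega^i$. Fixing the other
coordinates shows that $(G_{\omega,i})_\omega$ is $\eta$-lossless. Let
$\pr:X_0\times X_i\to X_0$ be the projection.

\begin{lemma}\label{lem-glue}
Let $4\ell\le L$. Let $\beta_\omega$, $\alpha_\tau$, and $\alpha_{\tau,i}$ be $\ell$-sparse
tables on $Y$, $X_0$, and $X_0\times X_i$, respectively. Suppose that, for all $\omega$,
$\tau$, and $i\in[d]$,
\begin{equation}\label{eq-cons}
\|\pr_*\alpha_{\tau,i}-\alpha_\tau\|\le\xi,\qquad
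\|(G_{\omega,i})_*\alpha_{\tau,i}-(F'_\tau,\pi_i)_*\beta_\omega\|\le\xi.
\end{equation}
Then there is a $3\ell$-sparse table $\nu$ on $X$ such that all the tables
\begin{equation}\label{eq-diff}
\beta_\omega-(G_\omega)_*\nu,\qquad\alpha_\tau-(F_\tau)_*\nu,\qquad
\alpha_{\tau,i}-(F_\tau,\pi_i)_*\nu
\end{equation}
have norm at most $300d\xi$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} We first obtain a small relative error. Let $L$-sparse tables satisfy
\eqref{eq-cons}, and put $\mathfrak m:=\E_\omega\|\beta_\omega\|$. We claim that some
$L$-sparse table $\mu$ on $X$ satisfies
\begin{equation}\label{eq-rel}
\E_\omega\|\beta_\omega-(G_\omega)_*\mu\|\le\frac{\mathfrak m}8+8d\xi.
\end{equation}
From \eqref{eq-lift} and \eqref{eq-cons}, we have
\begin{equation}\label{eq-alpha}
\|\alpha_{\tau,i}\|\le2(\mathfrak m+\xi),\qquad
\|(G_\omega^0)_*\alpha_\tau-(F'_\tau)_*\beta_\omega\|\le2\xi.
\end{equation}
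By Lemma \ref{lem-l1} and (b), $F'_\tau$ has a right inverse $g=g_{\omega,\tau}:Y_0\to Y$
such that
$$
e_{\omega,\tau}:=|\beta_\omega|\big(\{y:g(F'_\tau y)\ne y\}\big)
\quad\text{satisfies}\quad\E_{\omega,\tau}e_{\omega,\tau}\le\eta\mathfrak m.
$$
Let $E=E_{\omega,\tau,i}:=\{(y_0,y_i):y_i\ne\pi_ig(y_0)\}$. Then
$|(F'_\tau,\pi_i)_*\beta_\omega|(E)\le e_{\omega,\tau}$. By \eqref{eq-sets},
\eqref{eq-cons}, and \eqref{eq-alpha}, the numbers
$b_{\omega,\tau,i}:=|\alpha_{\tau,i}|(G_{\omega,i}^{-1}E)$ satisfy
$$
\E_{\omega,\tau}b_{\omega,\tau,i}\le\eta\mathfrak m+\xi+4\eta(\mathfrak m+\xi)
\le5\eta\mathfrak m+2\xi.
$$

Choose $\tau$ uniformly at random. For each $u\in X_0$ and $i\in[d]$, choose
$c_i(u)\in X_i$ with probability proportional to $|\alpha_{\tau,i}(u,\cdot)|$, or
arbitrarily if this row is zero. By (b), there is a unique $w(u)\in X$ with
$F_\tau w(u)=u$ and $\pi_iw(u)=c_i(u)$ for all $i\in[d]$. Let $\mu:=w_*\alpha_\tau$.
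This table does not depend on $\omega$.

By (a), the points $G_\omega w(u)$ and $g(G_\omega^0u)$ have the same image under
$F'_\tau$. If they are different, then, by (b), $G_{\omega,i}(u,c_i(u))\in E_{\omega,\tau,i}$
for some $i\in[d]$. Also,
$$
|\alpha_\tau(u)|\le\sum_c|\alpha_{\tau,i}(u,c)|+|(\alpha_\tau-\pr_*\alpha_{\tau,i})(u)|.
$$
So, for fixed $\omega$ and $\tau$, the expected $|\alpha_\tau|$-mass of the set of such $u$
is at most $\sum_i(b_{\omega,\tau,i}+\xi)$. Averaging over $\omega$ and all the random
choices, we find
$$
\E\|(G_\omega)_*\mu-g_*(G_\omega^0)_*\alpha_\tau\|\le2d(5\eta\mathfrak m+3\xi).
$$
By \eqref{eq-alpha},
$\|g_*(G_\omega^0)_*\alpha_\tau-\beta_\omega\|\le2\xi+2e_{\omega,\tau}$. The two errors
add up, on average, to at most $12d\eta\mathfrak m+8d\xi$. Hence some outcome satisfies
\eqref{eq-rel}.

\textbf{Step 2.} We now remove the relative error. For $Z\subset X$, let
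$S_\omega:=\supp\beta_\omega\cup G_\omega(Z)$. Start with $Z=\emptyset$. As long as some
$w\notin Z$ has $G_\omega w\in S_\omega$ for at least half of the $\omega$, add it to $Z$.
Each addition raises $\E_\omega|S_\omega|$ by at most $\frac12$. So
$(1-\eta)|Z|\le\ell+|Z|/2$ as long as $|Z|\le L$, and the process stops with $|Z|\le3\ell$.

Among the tables supported in $Z$, let $\nu$ minimize
$\mathfrak m:=\E_\omega\|\beta_\omega-(G_\omega)_*\nu\|$. Denote the tables in
\eqref{eq-diff} by $\widetilde\beta_\omega$, $\widetilde\alpha_\tau$, and
$\widetilde\alpha_{\tau,i}$. They are $4\ell$-sparse and, by (a), they still satisfy
\eqref{eq-cons}. Step 1 gives an $L$-sparse $\mu$ with
$$
\Delta:=\E_\omega\|\widetilde\beta_\omega-(G_\omega)_*\mu\|\le\frac{\mathfrak m}8+8d\xi.
$$
Write $\mu=\mu_1+\mu_2$, with $\mu_1$ supported in $Z$ and $\mu_2$ outside $Z$. Both
$\widetilde\beta_\omega$ and $(G_\omega)_*\mu_1$ vanish outside $S_\omega$. The stopping rule
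and \eqref{eq-sets} therefore give
$$
\tfrac12\|\mu_2\|\le\E_\omega|\mu_2|\big(G_\omega^{-1}(Y\setminus S_\omega)\big)
\le\Delta+2\eta\|\mu_2\|,
$$
so that $\|\mu_2\|\le3\Delta$. Comparing $\nu$ with $\nu+\mu_1$, we obtain
$\mathfrak m\le\Delta+\|\mu_2\|\le\mathfrak m/2+32d\xi$. Thus $\mathfrak m\le64d\xi$.

Now \eqref{eq-alpha} and \eqref{eq-cons} give $\|\widetilde\alpha_{\tau,i}\|\le130d\xi$ and
$\|\widetilde\alpha_\tau\|\le131d\xi$. Finally, \eqref{eq-lift} for $(F'_\tau)$ and the
second inequality in \eqref{eq-alpha} give $\|\widetilde\beta_\omega\|\le266d\xi$ for every
$\omega$.
\end{proof}

\subsection{Two Readers}\label{s3.3}

\begin{definition}
Let $f_1,\ldots,f_r:\F^n\to\F^k$ be linear. A \emph{reader} for them, with \emph{loss}
$\Lambda_1\ge1$, is a system in which every node $v$ carries a linear map
$g_v:\F^n\to V_v$, called its \emph{view}, such that
\begin{enumerate}
\item[(i)] every $f_j$ is the view of some node;
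\item[(ii)] for every table $\nu$ on $\F^n$, all checks vanish at $((g_v)_*\nu)_v$;
\item[(iii)] if $x$ has $\ell$-sparse tables and $\Lambda_1\ell\le L$, then some
$\Lambda_1\ell$-sparse $\nu$ satisfies $\|x_v-(g_v)_*\nu\|\le\Lambda_1\res(x)$ for all $v$.
\end{enumerate}
\end{definition}

In this subsection, $k\ge2$ and $T\subset\F$ satisfies
\begin{equation}\label{eq-T}
|T|\ge1600(n+k)^3L^{1/(k-1)}.
\end{equation}
The first reader reduces the width quickly.

\begin{lemma}\label{lem-square}
If $n=d^2$ and $k<d$, then there is a reader of width at most $2kd$, size at most
$C(d|T|^2+r|T|)$, and loss $Cd$.
\end{lemma}

\begin{proof}
Identify $\F^n$ with the polynomials $W(y,z)=\sum_{i<d}W_i(y)z^i$, where
$W_i\in U:=\F[y]_{<d}$. Take $X_0:=U[z]_{<k}$, and let the other factors of $X$ hold
$W_k,\ldots,W_{d-1}$. Define $Y$ in the same way with $\F[y]_{<k}$ in place of $U$.
For $\omega,\tau\in T$, let $G_\omega$ be reduction modulo $(y-\omega)^k$, and let $F_\tau$
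and $F'_\tau$ be reduction modulo $(z-\tau)^k$. Conditions (a) and (b) are clear, and (c)
follows from Lemma \ref{lem-jet}. Create nodes $\beta_\omega$, $\alpha_\tau$, and
$\alpha_{\tau,i}$ with views $G_\omega$, $F_\tau$, and $(F_\tau,\pi_i)$, and take the
expressions in \eqref{eq-cons} as checks. With $\xi:=\res(x)$, Lemma \ref{lem-glue} gives
a table $\nu$ that accounts for all these nodes up to $300d\xi$.

Let $f$ be one of the maps to be read. Write $f(W)=\sum_i\phi_i(W_i)$ with linear maps
$\phi_i:U\to\F^k$, and put $\Phi(z):=\sum_i\phi_iz^{d-1-i}$. The product $g(W):=\Phi W$
lies in $\F^k[z]_{<2d}$, and its coefficient of $z^{d-1}$ is $f(W)$. Moreover,
$H_\tau g=\psi_\tau F_\tau$, where $\psi_\tau(R):=H_\tau(\Phi R)$. Add nodes $x_g$ and $x_f$
with views $g$ and $f$, and the checks
$$
(H_\tau)_*x_g-(\psi_\tau)_*\alpha_\tau\quad(\tau\in T),\qquad x_f-\chi_*x_g,
$$
where $\chi$ extracts the coefficient of $z^{d-1}$. The table $x_g-g_*\nu$ is
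$4\ell$-sparse, and its push-forward under each $H_\tau$ has norm at most $301d\xi$.
By Lemma \ref{lem-jet} and \eqref{eq-lift}, its norm is at most $602d\xi$. Hence
$\|x_f-f_*\nu\|\le603d\xi$. The width and the size are as stated.
\end{proof}

This reader cannot bring the width below $k^2$. The second one brings it close to $k$,
which is needed for the sharp exponent.

\begin{lemma}\label{lem-fold}
If $m\ge3$ divides both $n$ and $k$, then there is a reader of width at most
$k+(k+2n)/m$, size at most $C_m(r+|T|)|T|^m$, and loss $C_m$.
\end{lemma}

\begin{proof}
Write $v=(v_1,\ldots,v_m)\in\F^n$ with $v_j\in\F^{n/m}$. Let $\Sigma:=\F^{k+k/m}$, divided
into $m+1$ blocks of length $k/m$. For $l\in[m+1]$, let $\iota_l:\F^k\to\Sigma$ insert a
zero block in position $l$, and let $Z_l:\Sigma\to\Sigma$ set block $l$ to zero. For a
polynomial $u$ of degree less than $n$, let $J_\tau u:=H_\tau(z^ku)$. The map
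\begin{equation}\label{eq-family}
(c,u)\mapsto c+\iota_lJ_\tau u,\qquad c\in\Sigma,
\end{equation}
keeps block $l$ of $c$ and replaces the remaining part $c'$ by $H_\tau(c'+z^ku)$.
By Lemma \ref{lem-jet} and \eqref{eq-T}, for each $l$ these maps form a
$\frac1{400}$-lossless family. We call the maps $\iota_1J_\tau:\F^{n/m}\to\Sigma$,
$\tau\in T$, \emph{standard}.

Let $\mathcal F$ be the list of the maps $\iota_1f_j$ and $\iota_lJ_\tau$ from $\F^n$ to
$\Sigma$. Write each $F\in\mathcal F$ as $Fv=\sum_jF_jv_j$. The nodes are the pairs $(I,R)$,
where $I\subset[m]$, $|I|\le2$, and $R=(R_j)_{j\notin I}$ has the following property: for
some $F\in\mathcal F$, each $R_j$ is standard or equals $F_j$. Put
$$
\widetilde g_{I,R}(c,v):=\Big(c+\sum_{j\notin I}R_jv_j,\ (v_i)_{i\in I}\Big).
$$
The view of $(I,R)$ is $\widetilde g_{I,R}(0,\cdot)$. To \emph{fold} coordinate $i$ by $R_i$
is to add $R_iv_i$ to the $\Sigma$-component and delete $v_i$. Folds of different coordinates
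commute, and the standard folds $\Theta^i_\tau$ of coordinate $i$ form a
$\frac1{400}$-lossless family.

There are three kinds of checks. First, whenever $i\in I$ and $(I\setminus\{i\},R')$ is a
node with $R'$ extending $R$, we compare its table with the fold of $x_{I,R}$ by $R'_i$.
Second, for $F=\iota_lJ_\tau$, we use $x_{\emptyset,F}-(Z_l)_*x_{\emptyset,F}$. Third, we add a
node with view $f_j$ and compare its table with the push-forward of $x_{\emptyset,\iota_1f_j}$
under the deletion of block $1$. The width, the size, and properties (i) and (ii) of a reader
are clear.

We prove (iii) in three steps. Write $\mu\approx\mu'$ for $\|\mu-\mu'\|\le C_m\res(x)$.
Each induction below has at most $m$ stages, so all tables are $C_m\ell$-sparse.

\textbf{Step 1.} Consider only standard $R$. We construct tables $x_{I,R}$ for all
$I\subset[m]$, by induction on $|I|$, so that all standard fold relations hold with $\approx$.
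They are given for $|I|\le2$. Let $|I|\ge3$, fix $R$, and choose distinct $i_0,i_1,i_2\in I$.
Write $x[i]$ and $x[i,i']$ for the tables already constructed in which the indicated
coordinates are also folded, suppressing their parameters. We apply Lemma \ref{lem-glue} with
$d=2$. The factors $X_1$ and $X_2$ hold $v_{i_1}$ and $v_{i_2}$, and $X_0$ holds the
$\Sigma$-component and the other $v_i$, $i\in I$. Let $G_\omega:=\Theta^{i_0}_\omega$ and, for
$\tau=(\tau_1,\tau_2)\in T^2$, let $F_\tau$ and $F'_\tau$ be
$\Theta^{i_1}_{\tau_1}\Theta^{i_2}_{\tau_2}$. Conditions (a)--(c) hold. Set
$$
\beta_\omega:=x[i_0],\qquad\alpha_\tau:=x[i_1,i_2],\qquad
\alpha_{\tau,1}:=(\Theta^{i_1}_{\tau_1},\pi_1)_*x[i_2],
$$
and define $\alpha_{\tau,2}$ symmetrically. Then $\pr_*\alpha_{\tau,1}\approx\alpha_\tau$ and
$$
(G_{\omega,1})_*\alpha_{\tau,1}\approx(\Theta^{i_1}_{\tau_1},\pi_1)_*x[i_0,i_2]
\approx(F'_\tau,\pi_1)_*\beta_\omega,
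$$
and likewise for the index $2$. The lemma gives a table $x_{I,R}$ with
$(\Theta^{i_0}_\omega)_*x_{I,R}\approx x[i_0]$ for all $\omega$. For any other $i\in I$ and any
standard fold $\Theta^i$, the push-forwards of $\Theta^i_*x_{I,R}$ and of $x[i]$ under
$\Theta^{i_0}_\omega$ are both $\approx x[i_0,i]$. By \eqref{eq-lift},
$\Theta^i_*x_{I,R}\approx x[i]$, and the induction is complete. Let $\widetilde\nu$ be the
resulting table for $I=[m]$, which is a table on $\Sigma\times\F^n$.

\textbf{Step 2.} Call a node \emph{accurate} if
$x_{I,R}\approx(\widetilde g_{I,R})_*\widetilde\nu$. By Step 1, nodes with standard $R$ are
accurate. Suppose that all nodes with at most $j$ nonstandard entries are accurate. A node with
$I=\emptyset$ and $j+1$ nonstandard entries is compared with a fold of one of them, and so it is
accurate. Standard folds do not change the number of nonstandard entries. Hence \eqref{eq-lift}
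gives the accuracy of the nodes with $j+1$ nonstandard entries, first for $|I|=1$ and then for
$|I|=2$. Thus all nodes $(I,R)$ are accurate.

\textbf{Step 3.} Let $\mu_l:=\widetilde\nu-(Z_l\times\mathrm{id})_*\widetilde\nu$. By Step 2
and the checks of the second kind, the push-forward of $\mu_l$ under each map \eqref{eq-family}
with this $l$ is $\approx0$. So $\mu_l\approx0$ by \eqref{eq-lift}. Since $\mu_l$ agrees with
$\widetilde\nu$ wherever block $l$ of $c$ is nonzero, $\widetilde\nu$ has mass at most
$C_m\res(x)$ on $\{c\ne0\}$. Therefore $\nu:=\widetilde\nu(0,\cdot)$ satisfies (iii).
\end{proof}

\subsection{Proof of Proposition \ref{prop-main}}\label{s3.4}

\begin{lemma}\label{lem-step}
Let $\cS$ have size at most $S$ and width at most $n$. Assume \eqref{eq-T} and the hypotheses
of Lemma \ref{lem-square} or of Lemma \ref{lem-fold}, and let $\Lambda_1$ be the loss there.
Then $\cS$ has a refinement whose width obeys the bound in that lemma, and whose size is at most
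$CS|T|^3$ or $C_mS|T|^{m+1}$, respectively. If $\cS$ is $\Lambda$-stable, then the refinement
is $40\Lambda_1\Lambda$-stable.
\end{lemma}

\begin{proof}
First enlarge every space to $\F^n$ by appending coordinates, which the old checks ignore.
For each node, add the check $x_v-Z_*x_v$, where $Z$ sets the appended coordinates to zero.
This refinement has size at most $2S$, and it is $2\Lambda$-stable if $\cS$ is $\Lambda$-stable.

Next, for each node $v$, list the linear parts of the maps $H_\tau\phi_j:\F^n\to\F^k$, where
$\tau\in T$ and $(\phi_j)_*x_v$ is a term of some check. Altogether these lists have at most
$16S|T|$ entries. Replace $v$ by a reader for its list. Replace each check $e$ by the checks
$(H_\tau)_*e$, $\tau\in T$, in which the term $(H_\tau\phi_j)_*x_{v_j}$ is now a translate of the
table of the corresponding node of the reader. This is a refinement with the stated width and size.

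Let $x'$ be an assignment of the new system with $\ell$-sparse tables, where
$\ell\le L/(40\Lambda_1\Lambda)$, and let $\xi:=\res(x')$. The readers give
$\Lambda_1\ell$-sparse tables $\nu=(\nu_v)_v$. For each old check $e$, the table $e(\nu)$ is
$L$-sparse and $\|(H_\tau)_*e(\nu)\|\le(8\Lambda_1+1)\xi$ for all $\tau$. By Lemma \ref{lem-jet}
and \eqref{eq-lift}, $\res(\nu)\le18\Lambda_1\xi$. Stability gives
$\|\nu_v\|\le36\Lambda_1\Lambda\xi$, and so every table of $x'$ has norm at most
$37\Lambda_1\Lambda\xi$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-main}]
Choose a multiple $k$ of $m$ so large that
\begin{equation}\label{eq-k}
k\ge8^5\quad\text{and}\quad k-1\ge m\big(11+(m+2)\lceil4\log_2k\rceil\big).
\end{equation}
Put $Q:=n^m=L^{1/(k-1)}$. All estimates below hold when $n$ is large in terms of $m$ and $k$.
We apply Lemma \ref{lem-step} repeatedly, each time with the smallest $|T|$ allowed by
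\eqref{eq-T}. In every application, $|T|\le Cn^3Q\le q$, so $T$ can be chosen inside $\F$.

\textbf{Step 1.} Let $w_0:=n$ and $w_{j+1}:=w_j^{4/5}$. While $w_j>k^4$, use the reader of
Lemma \ref{lem-square} with $d_j:=\lceil w_j^{1/2}\rceil$ and with $k_j:=\lceil w_j^{1/4}\rceil$
in place of $k$. A system of width at most $w_j$ becomes one of width at most
$2k_jd_j\le8w_j^{3/4}\le w_{j+1}$. There are $J=O(\log\log n)$ such steps, and
$$
|T_j|\le Cw_j^3L^{2w_j^{-1/4}},\qquad\prod_{j<J}w_j\le n^5,\qquad
\sum_{j<J}2w_j^{-1/4}\le\frac3k.
$$
The last bound holds because the terms increase by a factor of at least $8$ and the last one
is less than $2/k$. The size is now at most $n\,C^Jn^{45}Q^9\le Q^{11}$. The stability parameter
has been multiplied by at most $\prod_jCd_j\le n^3$.

\textbf{Step 2.} Now the width is at most $k^4$. Use the reader of Lemma \ref{lem-fold}, with the
parameters $k$ and $m$, exactly $\lceil4\log_2k\rceil$ times. One step changes a bound $w$ on the
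width into $k+k/m+2+2w/m$. This affine map has slope at most $\frac12$, and it does not increase
$k+4k/m$. The final width is therefore at most $k+4k/m+1\le k(1+5/m)$. In each step, $|T|$ is at
most a constant times $Q$. So the size is multiplied by at most $Q^{m+2}$, and the stability
parameter by a constant.

By \eqref{eq-k}, the final size is at most $n^{k-1}=s$. If $\cS$ is $n$-stable, then the final
system is $n^5$-stable, and hence $s$-stable. Its width $w$ satisfies
$$
q^w\le n^{(m+5)k(1+5/m)}\le n^{k(m+11)}\le s^{m+12}.
$$
Every intermediate system consists of polynomially many affine maps in dimension $O(n)$, and each
is obtained from the previous system by linear algebra and polynomial arithmetic over $\F$. So the
construction takes polynomial time. This finishes the proof of Proposition \ref{prop-main}.
\end{proof}

\section{Conclusions}\label{s4}

Under the condition $\delta_{ts}\le1-t^{-\theta}$, every $s$-sparse signal is determined by its
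measurements, whatever the value of $\theta$. The relaxation degree of a penalty tells for which
$\theta$ its global minimizer is that signal. Unless $\mathrm{NP}=\mathrm{RP}$, the signal can
always be found in polynomial time exactly when $\theta\le1$, which is the range already covered by
Basis Pursuit. Thus, the polynomial gain that a small relaxation degree gives in the RIP condition
cannot be turned into an efficient algorithm with the same guarantee.

Two questions are left open. The first is whether recovery is hard for some fixed $t$ and some fixed
bound $\delta_{ts}\le\delta<1$; in particular, we do not settle the complexity of recovery under
the condition on $\delta_{2s}$ in \cite{LCGY26}. The second concerns specific ensembles. Our matrices
are built to be hard, and the results do not exclude a gain from nonconvex algorithms for Gaussian
or over-sampled cosine matrices.

\end{document}
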